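# Questionnaire Length and Survey Waves in Share-of-choice Product Line Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The share-of-choice (SOC) problem asks for the product line that wins the largest fraction of a market from an outside option. Its input comes from conjoint surveys, in which each respondent answers a limited number of questions. Liu et al. (2023) gave numerical evidence that these questions should be chosen for the downstream optimization, using the pooled answers of all respondents. We determine how much such pooling can achieve. Suppose that products have $A$ attributes with boundedly many levels, and that the survey is fielded in $R$ waves, with the questionnaires redesigned between waves. Up to logarithmic factors, $A+A^2/R$ choice questions per respondent are necessary and sufficient to find a near-optimal line for every population from polynomially many respondents. In particular, every design that adapts only to the respondent's own answers needs quadratically many questions. In contrast, a design driven by a mixed integer pricing problem needs nearly linearly many, and it gives the robust polyhedral model the guarantee available when partworths are observed exactly. The lower bound combines a volume argument for adaptive questionnaires with the reverse Minkowski theorem.

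## 1. Introduction

Product line design (PLD) selects a few products to serve customers whose tastes differ. In its share-of-choice (SOC) version, a customer's utility for a product is a sum of partworths, and the firm maximizes the fraction of customers who prefer some offered product to the outside option (Kohli and Sukumar 1990, Camm et al. 2006).

The firm learns about partworths through conjoint analysis (CA). It can recruit more respondents, but it cannot ask any one of them many questions. The required questionnaire length is hard to determine for two reasons.

- Market share depends on the signs of utilities. Accurate partworth estimates can still misclassify a product that lies close to the outside option, and such a product may be the best one.
- The firm needs one good line for the population, and need not understand any individual completely. Different respondents can be asked different things, so the cost of learning one respondent is not a lower bound.

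Liu et al. (2023) proposed a robust model that counts a respondent as won only if the answers prove it. They also proposed an adaptive CA (ACA) method that generates questions from the pooled data. Their guarantee assumes a Lipschitz condition on the population and a small diameter for every respondent's polyhedron of consistent partworths. The advantage of their question design is supported by simulation. This leaves open how short the questionnaire can be, and whether pooling is essential.

In this paper, we answer both questions for arbitrary populations. The answer depends on the number $R$ of *waves*, that is, groups of respondents between which the questionnaires may be redesigned. With $A$ attributes, the required length is $A+A^2/R$ up to logarithmic factors. Our contributions are as follows.

- First, we give a design with a nearly linear number of questions under which the robust model attains the usual full-information rate. No diameter or smoothness condition is needed, and the questions can be generated by mixed integer linear programs (MILPs).
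- Second, we show that every one-wave design needs about $A^2/4$ questions or exponentially many respondents. This covers all methods that adapt to the respondent's own answers alone, whatever estimation and optimization follow.
- Third, we establish the trade-off between these extremes. Questionnaire length falls in inverse proportion to the number of waves until it becomes nearly linear. The lower bound on this trade-off already holds for markets with two segments.

Section 2 reviews related work. Section 3 defines the model and states the main theorem. Sections 4 and 5 present the designs and the lower bounds, and Section 6 concludes. All proofs are in the e-companion.

## 2. Literature Review

Our work connects conjoint-based PLD with the theory of learning from comparisons.

### 2.1. Product Line Design and Adaptive Conjoint Analysis

Classic SOC models take partworths as given (Kohli and Sukumar 1990, Camm et al. 2006), and Wang and Curry (2012) allow them to vary in an uncertainty set. Liu et al. (2023) build this set directly from the survey answers. We use their model unchanged and study the survey that feeds it.

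The polyhedral methods of Toubia et al. (2003, 2004) and the ellipsoidal method of Sauré and Vielma (2019) choose questions to reduce uncertainty about the current respondent. Wei et al. (2026) prove that a coordinate-wise variant with real-valued attributes shrinks the diameter geometrically. When run separately on each respondent, all of these are one-wave designs. Joo et al. (2019) and Liu et al. (2023) use pooled answers to direct later questions toward the design objective. We know of no earlier bound on the number of questions that pooling saves.

### 2.2. Learning from Comparisons

Kane et al. (2017) and Kane, Lovett and Moran (2019) showed that ranking a small random sample of integer vectors reveals the signs of a linear function on many others. Lemma 1 below is their result, adapted to binary answers. Applied to each respondent separately, their method determines all purchase decisions with $O(A^2\log A)$ comparisons. This is the best earlier distribution-free bound we know for our problem. Hopkins et al. (2020) treat general linear queries. These papers concern a single linear function, for which order $A^2$ questions are necessary by counting.

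Ge et al. (2026) study a population of linear utilities. They show that two comparisons per person identify the population when queries can point in any direction, and they estimate its moments. Our questions compare actual products, and we require a polynomial sample size for a discontinuous objective.

Interaction between users is known to matter under privacy and communication constraints (Dagan and Feldman 2020, Acharya et al. 2022). Our bounds for few waves use a different constraint: the partworths consistent with a conjoint interview form a convex set.

We also use multiplicative reweighting (Clarkson 1995, Freund and Schapire 1997), perturbed leaders (Kalai and Vempala 2005, Neel et al. 2019), $\epsilon$-nets (Haussler and Welzl 1987), and the reverse Minkowski theorem (Regev and Stephens-Davidowitz 2024).

## 3. Preliminary

### 3.1. The Classic Model

There are $A$ attributes, each with at least two levels, and $L$ levels in total. A product is a vector $x\in\{0,1\}^L$ that selects one level of each attribute. Let $\mathcal P$ be the set of products and $H=\log|\mathcal P|$, so that $A\le H\le L$. Logarithms are to base 2.

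A customer with partworths $u\in\mathbb R^L$ *accepts* $x$ if $u^Tx\ge0$. A population is any probability distribution $\Pi$ on $\mathbb R^L$. The share of a line $X=(x_1,\dots,x_M)\in\mathcal P^M$ is
$$S(X)=\Pi\Big(\max_{m\in[M]}u^Tx_m\ge0\Big).$$

### 3.2. Conjoint Surveys in Waves

A *choice question* presents $x\in\mathcal P$ and $y\in\mathcal P\cup\{0\}$, where $0$ is the outside option. Its answer is $\mathbf 1\{u^Tx\ge u^Ty\}$. A *priced question* also specifies a price gap $p\in\mathbb R$, and its answer is $\mathbf 1\{u^T(x-y)\ge p\}$. Questions are unpriced unless stated otherwise. A *questionnaire of length $K$* is a decision tree of questions with depth at most $K$.

An *$(N,K,R)$ survey* draws $N$ independent respondents from $\Pi$ and divides them in advance into at most $R$ waves. At the start of a wave, each of its respondents is assigned a questionnaire of length $K$. The assignments may differ between respondents and may depend on a random seed and on all answers from earlier waves. The survey then recommends a line $\hat X$ by any rule. Its *regret* is
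$$\max_XS(X)-\mathbb E\,S(\hat X).$$

Let $\mathcal U_n$ be the set of partworths consistent with the answers of respondent $n$. The robust model of Liu et al. (2023) is
$$\text{[PCO-R]}\qquad\max_{X\in\mathcal P^M}\ \underline S(X),\qquad \underline S(X)=\frac1N\sum_{n\in[N]}\inf_{u\in\mathcal U_n}\mathbf 1\Big\{\max_{m\in[M]}u^Tx_m\ge0\Big\}.$$
Replacing $\mathcal U_n$ by its closure does not change $\underline S$.

A product is *settled* for respondent $n$ if all vectors in $\mathcal U_n$ accept it or all reject it. Let $\mathcal O_n$ be the set of unsettled products.

**Remark 1 (Larger Choice Sets).** A choice among $J$ alternatives can be simulated by $J-1$ pairwise questions. Our lower bounds therefore cover such tasks, with $K$ replaced by $(J-1)K$.

**Remark 2 (Response Error).** We assume error-free answers. If each answer is flipped independently with probability at most $1/3$, taking the majority of $O(\log(NK/\epsilon))$ repetitions preserves our upper bounds at an additional regret of $\epsilon$.

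### 3.3. Main Result

Let $K^*(N,R,\epsilon)$ be the least $K$ for which some $(N,K,R)$ survey has regret at most $\epsilon$ for every population.

**Theorem 1.** *Fix a bound on the number of levels per attribute. There are constants $c,C>0$ such that, for all sufficiently large $A$, all $M\le A$, all $A^5\le N\le A^{\log A}$ and all $R\ge1$,*
$$\frac{c}{\log^4A}\Big(A+\frac{A^2}R\Big)\ \le\ K^*(N,R,1/A)\ \le\ C\log^2A\,\Big(A+\frac{A^2}R\Big).$$

The propositions below treat general $N$ and $\epsilon$. In the setting of Theorem 1, they give the following sharper bounds.

| Waves | Questions that suffice | Questions that are necessary |
|---|---|---|
| $R=1$ | $O(A^2\log A)$ | $(1/4-o(1))A^2$ |
| $R\le A/(C\log^4A)$ | $O((A^2/R)\log A)$ | $\Omega(A^2/(R\log A))$ |
| $R\ge A$ | $O(A\log^2A)$ | $(1-o(1))A$ |

## 4. Adaptive Conjoint Analysis across Respondents

A short interview must leave some products unsettled. Our designs control which products these are.

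Their common building block is an interview $\mathsf I(\mu,k)$, where $\mu$ is a distribution on $\mathcal P$. Let $t=O(L\log L)$ be the least integer $t\ge 2$ with $2^{t-1}>(2t)^L$. The interview makes $k$ passes, stopping early if the unsettled products have $\mu$-mass zero. Each pass has two steps.

1. Draw $4t-1$ products independently from $\mu$, conditioned on being currently unsettled.
2. Compare each with the outside option, and rank them by pairwise questions.

**Lemma 1 (after Kane, Lovett and Moran 2019).** *The interview $\mathsf I(\mu,k)$ can be conducted with $O(kL\log L)$ questions. For every $u$, its final unsettled set $\mathcal O$ satisfies $\mathbb E\,\mu(\mathcal O)\le2^{-k}$.*

### 4.1. Performance Guarantee

Define the observable quantity
$$\omega=\max_{x\in\mathcal P}\frac1N\,\big|\{n:x\in\mathcal O_n\}\big|.$$
Let $\hat S$ be the sample share computed from the respondents' true partworths. A respondent for whom all products of $X$ are settled contributes equally to $\hat S(X)$ and $\underline S(X)$. Hence
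$$\hat S(X)-M\omega\le\underline S(X)\le\hat S(X)\qquad\text{for every }X.\tag{1}$$
It therefore suffices that no product be left unsettled for many respondents.

The following design, ACA-W, uses $R$ waves of equal size and an integer parameter $j\ge1$. Let $\omega_r(x)$ be the fraction of wave $r$ for whom $x$ is unsettled. Every respondent in wave $r$ receives the interview $\mathsf I(\mu_r,\,j+\lceil\log R\rceil)$, where
$$\mu_r(x)\ \propto\ 2^{\,j\sum_{s<r}\omega_s(x)}.$$

**Proposition 1.** *ACA-W asks $K=O((j+\log R)L\log L)$ questions per respondent and satisfies $\mathbb E\,\omega\le(H+2)/(jR)$. For every population and every $M$, an optimal solution of PCO-R has regret at most*
$$\sqrt{\frac{MH}{2N}}+\frac{M(H+2)}{jR}.$$

The two terms have different origins.

- The first is the standard sampling bound for exactly observed partworths.
- The second is the cost of short questionnaires, and it replaces the diameter term of Liu et al. (2023). With $R=N$ and $j=1$, it is $O(MH/N)$. Thus $O(L\log L\log N)$ questions give the full-information rate.

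### 4.2. Generating Questions by a Pricing Problem

ACA-W maintains exponentially many weights. In the spirit of the column generation method of Liu et al. (2023), these can be replaced by a pricing problem. After $n$ respondents, consider
$$\text{[PP]}\qquad\max_{x\in\mathcal P}\ \big|\{i\le n:x\in\mathcal O_i\}\big|+\xi^Tx,$$
where the entries of $\xi$ are independent exponential variables with mean $A$. This problem seeks a product on which the existing answers are often inconclusive.

Let $\mu_n$ be the distribution of its solution. Respondent $n+1$ receives $\mathsf I(\mu_n,\lceil\log N\rceil)$ with two changes. Ranking is done by merge sort. Each pass solves PP for $4tN$ independent copies of $\xi$ and uses the first $4t-1$ unsettled solutions, and the pass is skipped if there are too few.

**Proposition 2.** *For $N\ge2$, this design asks $O(L\log^2L\log N)$ questions per respondent. It runs in polynomial time apart from solving polynomially many MILPs of polynomial size. For every population and every $M$, an optimal solution of PCO-R has regret at most*
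$$\sqrt{\frac{MH}{2N}}+\frac{M(2AH+9)}N.$$

### 4.3. Surveys with Few Waves

For fixed $R$, Proposition 1 needs a questionnaire length proportional to $M/\epsilon$. A different design removes this factor. Each early wave identifies a set of *anchor* products whose purchase decisions predict those of almost all remaining products. The last wave settles all anchors together, at a cost logarithmic in their number.

**Proposition 3.** *For every $\epsilon\in(0,1)$ and integer $1\le R\le H$, there is an $(N,K,R)$ survey with regret at most $\epsilon$ for every population, where*
$$N=O\Big(\frac{MH}{\epsilon^2}+\frac{RMH}\epsilon\Big),\qquad K=O\Big(L\log L\,\Big[\frac HR+\log\frac{LM}\epsilon\Big]\Big).$$

## 5. Limits of Adaptive Conjoint Analysis

In this section $M=1$ and every attribute has two levels. We identify products with vectors $s\in\{\pm1\}^A$, so that the utility functions are exactly the affine functions of $s$. Section EC.10 transfers the bounds to any number of levels and any $M$, with $A$ replaced by $A-\lceil\log M\rceil$.

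### 5.1. One Wave

The basic obstacle is that a short questionnaire rarely finds a question on which the respondent is almost indifferent. Consider a decision tree whose nodes test linear inequalities in $z\in\mathbb R^A$. We say that it *asks* $q$ if some test on the path of $z$ has a normal vector parallel to $q$.

**Lemma 2.** *Let $d,K\ge1$ be integers and $\nu\ge1$. Let $\mathcal Q\subseteq\{0,\pm1\}^A\setminus\{0\}$ have at most $\nu$ members in each linear subspace of dimension at most $d$. For each $q\in\mathcal Q$, fix an interval $I_q$ of length at most $\tau$. If $z$ is uniform on an axis-parallel unit cube, then every tree of depth at most $K$ satisfies*
$$\sum_{q\in\mathcal Q}\mathbb P\big(\text{the tree asks }q\text{ and }q^Tz\in I_q\big)\le4AK\nu\,2^{(K+2A)/d}\,\tau.$$

We apply this to a population in which everyone barely accepts one hidden product.

**Proposition 4.** *Let $A\ge2$ and $K\ge1$. For every $(N,K,1)$ survey, even with priced questions, there is a population on which some product has share 1 and the regret is at least*
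$$\frac12-5A^2KN\,2^{\,2\sqrt{K+2A}-A}.$$

If $K\le\theta A^2$ for a fixed $\theta<1/4$, exponentially many respondents are therefore needed to win appreciably more than half of this market.

### 5.2. Several Waves

Later waves can exploit what earlier waves found. In particular, they could concentrate on a low-dimensional subspace containing many promising questions. We prevent this by adding a large common component $w$ to the partworths. A comparison is then informative only if its difference vector is orthogonal to $w$. The next lemma chooses $w$ so that no low-dimensional subspace contains many such vectors.

**Lemma 3.** *There is a constant $C_0$ such that, for all large $A$, some $w\in\{1,\dots,2^{\lceil3A/4\rceil}\}^A$ has the following property. Every linear subspace of dimension at most $A/(100\log A)$ contains at most $2^{C_0\log^4A}$ vectors $q\in\{0,\pm1\}^A$ with $w^Tq=0$.*

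Without the condition $w^Tq=0$, a subspace of dimension $d$ can contain $3^d$ such vectors. Using that count in our argument would give only a bound of order $A^2/R^2$.

**Proposition 5.** *There are constants $c,C>0$ such that the following holds for all large $A$. Suppose that*
$$R\le\frac A{C\log^4A}\qquad\text{and}\qquad 1\le K\le\frac{cA^2}{R\log A}.$$
*Then every $(N,K,R)$ survey has regret at least $\frac12\big(1-N2^{-A/(40R)}\big)$ on some population consisting of two homogeneous segments of equal size.*

The proof also covers a fixed panel that is interviewed again in every wave, with $N$ counting interviews.

### 5.3. Unlimited Waves

No number of waves reduces the length below order $A$. The proof is a standard orthogonality argument of the kind used for statistical queries and bounded communication (Blum et al. 1994, Steinhardt et al. 2016). We include it to complete Theorem 1.

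**Proposition 6.** *There is a constant $c>0$ such that, for all large $A$, every $(N,K,R)$ survey with arbitrary binary questions has regret at least $cA^{-1/2}\big(1-N2^{(K-A)/2}\big)$ on some population.*

## 6. Conclusions

We have determined, up to logarithmic factors, how many choice questions per respondent the SOC problem requires for each number of survey waves. Adapting to the individual leaves a quadratic requirement, while adapting across respondents makes it nearly linear. This gives a theoretical basis for the pooled question design advocated by Liu et al. (2023).

The results concern worst-case populations. The hard populations in Propositions 4 and 5 have exponentially small utility gaps, and the constants in Proposition 5 are large. The bounds therefore describe growth rates and do not prescribe lengths for a particular study.

Three questions remain. The first is the intermediate trade-off for priced questions when the scale of the partworths is known. The second is whether the design of Proposition 3, which enumerates products, has a MILP implementation. The third is the corresponding theory for profit, which depends on which product each customer selects.

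# E-companion: Proofs

### EC.1. Proof of Lemma 1

We follow Kane, Lovett and Moran (2019) and use two known facts.

- By Sauer's lemma, $n$ vectors $q_i\in\mathbb R^L$ generate at most $(n+1)^L$ patterns $(\mathbf 1\{u^Tq_i\ge0\})_{i\le n}$ as $u$ varies.
- An order of $n$ items that belongs to a known family $\Gamma$ can be identified with at most $\log|\Gamma|+2n$ comparisons (Fredman 1976).

Merge duplicates and always display the lexicographically earlier product first. The answers then define a linear order: by utility, with ties broken lexicographically. The products of a pass have at most $(16t^2+1)^L$ possible orders. A pass therefore needs $O(t+L\log t)=O(L\log L)$ questions.

We claim that in any list of $2t$ products, some member is settled by the purchase decisions and ranking of the others. This is clear if the list has a duplicate. Otherwise, take $t$ members with the same purchase decision.

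Suppose they are accepted, and index them along the ranking so that $0\le u^Tx_1\le\dots\le u^Tx_t$. Put $g_i=x_{i+1}-x_i$. The $2^{t-1}$ subset sums of the $g_i$ take at most $(2t)^L$ values, so two coincide. Hence $\sum_i\sigma_ig_i=0$ for some nonzero $\sigma\in\{0,\pm1\}^{t-1}$. We may assume that its last nonzero entry is $\sigma_h=-1$. Then
$$x_{h+1}=x_1+\sum_{i<h}(1+\sigma_i)g_i.$$
The coefficients are nonnegative, so the answers about $x_1,\dots,x_h$ imply that $x_{h+1}$ is accepted. If the $t$ members are rejected, index them in the opposite order. The same identity then implies rejection, which proves the claim.

By removing such members one at a time, we see that in a list of $4t$ products at least $2t$ are each settled by the others. By exchangeability, a pass settles a fresh draw from its sampling distribution with probability at least $1/2$. Each pass thus at least halves the expected $\mu$-mass of the unsettled set. ∎

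### EC.2. Proof of Proposition 1

The length follows from Lemma 1. Let $Z_r=\sum_x2^{j\sum_{s<r}\omega_s(x)}$. Since $2^{jy}\le1+2^jy$ for $y\in[0,1]$,
$$Z_{r+1}\le Z_r\Big(1+2^j\sum_x\mu_r(x)\omega_r(x)\Big).$$
The sum is the average of $\mu_r(\mathcal O_n)$ over wave $r$. By Lemma 1, its expectation given earlier waves is at most $2^{-j}/R$. Thus $\mathbb EZ_{R+1}\le(1+1/R)^R|\mathcal P|\le e|\mathcal P|$. As $2^{jR\omega}\le Z_{R+1}$, Jensen's inequality gives $\mathbb E\omega\le(H+2)/(jR)$.

Let $X^*$ maximize $S$ and let $\hat X$ maximize $\underline S$. By (1), $\hat S(\hat X)\ge\hat S(X^*)-M\omega$. Also $\mathbb E\hat S(X^*)=S(X^*)$. Hoeffding's maximal inequality over the $2^{MH}$ lines now gives
$$S(X^*)-\mathbb ES(\hat X)\le\mathbb E\max_X\big(\hat S(X)-S(X)\big)+M\,\mathbb E\omega\le\sqrt{\frac{MH}{2N}}+M\,\mathbb E\omega.\tag{EC.1}$$
∎

### EC.3. Proof of Proposition 2

*The interview.* Suppose the unsettled set has mass $\theta>0$ before a pass, and let $Y\sim\mathrm{Bin}(4tN,\theta)$. The pass is skipped with probability at most $4t\,\mathbb E[1/(1+Y)]\le1/(N\theta)$. Otherwise its products are independent draws from the conditional distribution. The expected mass after the pass is therefore at most $\theta/2+1/N$. After $\lceil\log N\rceil$ passes,
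$$\mathbb E\,\mu_{n-1}(\mathcal O_n)\le3/N.$$

*Stability.* Fix the survey outcome and put $G_n(x)=|\{i\le n:x\in\mathcal O_i\}|$. Maximizers in PP are almost surely unique. If $x$ is the unique maximizer for $(G_n,\xi)$, then for every $y\ne x$,
$$G_{n-1}(x)+(\xi+x)^Tx>G_n(y)+\xi^Ty+A-1\ge G_{n-1}(y)+(\xi+x)^Ty.$$
Thus $x$ is the maximizer for $(G_{n-1},\xi+x)$. The shift by $x$ multiplies the density of $\xi$ by $e^{-1}$, so $\mu_n(x)\le e\,\mu_{n-1}(x)$.

*Regret.* Let $\Phi_n=\mathbb E_\xi\max_x(G_n(x)+\xi^Tx)$. Evaluating both maxima at the maximizer for $G_n$ gives $\Phi_n-\Phi_{n-1}\le\mu_n(\mathcal O_n)$. Also $\Phi_N\ge N\omega$. The expected maximum of $\ell$ of our exponential variables is at most $A(1+\ln\ell)$, so $\Phi_0\le A(A+H)\le2AH$. Hence $N\,\mathbb E\omega\le2AH+3e$, and (EC.1) applies.

*Computation.* Each $\mathcal U_i$ is a cone, so its strict inequalities can be normalized to have slack at least 1. Then $x\in\mathcal O_i$ exactly when this normalized system has solutions $u_i^+,u_i^-$ with $x^Tu_i^+\ge0$ and $x^Tu_i^-\le-1$. For fixed $x$, this is a linear feasibility problem.

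By Cramer's rule, the entries of $u_i^\pm$ can be bounded by $L!$ in absolute value. Since $x$ is binary, the products $x_lu_{il}^\pm$ have exact linearizations. One binary indicator per respondent then expresses PP as a MILP of polynomial size. Merge sort uses $O(t\log t)=O(L\log^2L)$ questions per pass. ∎

### EC.4. Proof of Proposition 3

Set
$$\gamma=\frac\epsilon{8M},\qquad\alpha=\frac\gamma2\,2^{-H/R},\qquad T=\Big\lceil\frac{2(H+1)L}\alpha\Big\rceil.$$
Each of the first $R-1$ waves has $n_0=\lceil(4/\gamma)\ln(8R|\mathcal P|/\epsilon)\rceil$ respondents, and the last has $n_1=\lceil8MH/\epsilon^2\rceil$. All interviews use $k=\lceil\log(16NRT/\epsilon)\rceil$ passes. These choices give the stated $N$. They also give $k=H/R+O(\log(LM/\epsilon))$, and hence the stated $K$.

*Early waves.* Start with $\mathcal P_1=\mathcal P$. In wave $r<R$, choose anchors $\mathcal T_r\subseteq\mathcal P_r$ with $|\mathcal T_r|\le T$ and the following property: any two partworth vectors with the same decisions on $\mathcal T_r$ disagree on at most $\alpha|\mathcal P_r|$ members of $\mathcal P_r$.

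Such anchors exist. There are at most $2^{(H+1)L}$ decision patterns on $\mathcal P$, and $T$ uniform draws miss a fixed subset of density above $\alpha$ with probability at most $e^{-2(H+1)L}$. A union bound over pairs of patterns applies. If $\mathcal P_r$ is empty, the wave is skipped and $\mathcal T_r=\mathcal P_{r+1}=\emptyset$.

Fix one representative vector for each realizable pattern on $\mathcal T_r$. Let $f_r(u,x)$ be the decision on $x$ of the representative that matches $u$.

Interview each respondent with the equal mixture of the uniform distributions on $\mathcal T_r$ and $\mathcal P_r$. The interview *succeeds* if it settles all of $\mathcal T_r$ and all but at most $\alpha|\mathcal P_r|$ members of $\mathcal P_r$. After any failure, the survey returns an arbitrary line.

On success, $f_r(u,\cdot)$ is known. Call $x\in\mathcal P_r$ *confirmed* for the respondent if it is settled and the decision equals $f_r(u,x)$. At most $2\alpha|\mathcal P_r|$ products are unconfirmed. Let $\mathcal P_{r+1}$ contain the members of $\mathcal P_r$ that are unconfirmed for more than $\gamma n_0$ respondents. Counting gives
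$$|\mathcal P_{r+1}|\le(2\alpha/\gamma)|\mathcal P_r|=2^{-H/R}|\mathcal P_r|.$$

*Last wave.* We now have $|\mathcal P_R|\le2^{H/R}\le T$. Set $\mathcal T_R=\mathcal P_R$, $\mathcal P_{R+1}=\emptyset$ and $f_R(u,x)=\mathbf 1\{u^Tx\ge0\}$. Define $f(u,x)=f_r(u,x)$ for $x\in\mathcal P_r\setminus\mathcal P_{r+1}$.

Interview each respondent with the uniform distribution on $\bigcup_r\mathcal T_r$. The interview succeeds if it settles this whole set, in which case $f(u,\cdot)$ is known on $\mathcal P$. Return a line that maximizes the average of $\max_mf(u,x_m)$ over this wave.

*Regret.* A failed interview leaves unsettled mass at least $1/(2RT)$. By Lemma 1 and Markov's inequality, the probability of any failure is at most $2NRT2^{-k}\le\epsilon/8$.

Given the earlier waves, suppose that $f_r(\cdot,x)$ is wrong on more than a $2\gamma$ fraction of the population. Every wrong prediction is unconfirmed. By Chernoff's bound, $x$ is removed in wave $r$ with probability at most $e^{-\gamma n_0/4}$. A union bound shows that, except with probability $\epsilon/8$, every $f(\cdot,x)$ has population error at most $2\gamma$.

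In that case, the predicted share $\Pi(\max_mf(u,x_m)=1)$ is within $2M\gamma=\epsilon/4$ of $S(X)$ for every line. As in (EC.1), maximizing its sample version loses at most $\sqrt{MH/(2n_1)}\le\epsilon/4$ in expectation. The total regret is at most $\epsilon/8+\epsilon/8+2(\epsilon/4)+\epsilon/4=\epsilon$. ∎

### EC.5. Proof of Lemma 2

We record three volume facts, which are also used later. Write $\mathbb B=[-\frac12,\frac12]^A$.

**(V1)** Let $q_1,\dots,q_i$ be linearly independent integer vectors and let $J_1,\dots,J_i$ be intervals. The part of an axis-parallel unit cube where $q_h^Tz\in J_h$ for all $h$ has volume at most $\prod_h|J_h|$. To see this, complete the $q_h$ with coordinate vectors to a nonsingular integer matrix. Its determinant has absolute value at least 1.

**(V2)** Suppose $q^Tz$ ranges over an interval of length $\ell$ on a convex body $\mathcal C\subset\mathbb R^A$. Under the uniform distribution on $\mathcal C$, the density of $q^Tz$ is at most $A/\ell$. This follows because $\mathcal C$ contains the two cones over any section $\{q^Tz=y\}$ with apexes at a minimizer and a maximizer of $q^Tz$.

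**(V3)** If $z$ is uniform on $\mathbb B$, $s\in\{\pm1\}^A$ and $0\le\tau\le A/2$, then $\mathbb P(0\le s^Tz\le\tau)\ge\tau/A$. Indeed, the density of $s^Tz$ is symmetric, unimodal and supported on $[-A/2,A/2]$.

Now put $\delta=2^{-(K+2A)/d}$. Each node of the tree corresponds to a convex cell, and we discard cells of volume zero. Call $q\in\mathcal Q$ *pinned* at a cell if the range of $q^Tz$ on that cell has length less than $\delta$. Call a cell *thin* if its pinned vectors span a space of dimension greater than $d$. Both properties pass from a cell to its children, and nothing is pinned at the root.

*Paths ending in a thin leaf.* Fix such a leaf and $q\in\mathcal Q$. Choose $d$ pinned vectors that, together with $q$, are linearly independent. By (V1), the part of the leaf where $q^Tz\in I_q$ has volume at most $\tau\delta^d$. The total over all $q$ and all thin leaves is at most $3^A2^K\delta^d\tau\le\tau$.

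*Other paths.* No cell on these paths is thin. For an internal cell $\mathcal C$, let $F(\mathcal C)$ contain the vectors of $\mathcal Q$ that are not pinned at $\mathcal C$ and are either

- parallel to the normal tested at $\mathcal C$, or
- pinned at a child of $\mathcal C$ that is not thin.

These vectors lie in the union of three subspaces of dimension at most $d$, so $|F(\mathcal C)|\le3\nu$.

If $q$ is asked on such a path, then $q\in F(\mathcal C)$ for some $\mathcal C$ on the path. Take the cell at which $q$ is asked if it is not pinned there, and otherwise take the last cell at which it is not pinned.

By (V2), each pair $(\mathcal C,q)$ with $q\in F(\mathcal C)$ contributes at most $\mathrm{vol}(\mathcal C)A\tau/\delta$. The volumes of the internal cells sum to at most $K$, so these paths contribute at most $3\nu KA\tau/\delta$. Adding the two contributions proves the lemma. ∎

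### EC.6. Proof of Proposition 4

Put $\tau=2^{-A-K-2}$. For $v\in\{\pm1\}^A$, let $\Pi_v$ be the population with utility $z^Ts$, where $z$ is uniform on
$$\mathbb B_v=\{z\in\mathbb B:0\le v^Tz\le\tau\}.$$
These sets have a common volume $\beta\ge\tau/A$, by (V3). Write $S_v$ for the share under $\Pi_v$. Then $S_v(v)=1$, and $S_v(s)+S_{-v}(s)=1$ for all $s$ because $\mathbb B_{-v}=-\mathbb B_v$.

Fix a questionnaire. After deleting questions with constant answers, its tests have the form $q^Tz\ge p$ with $q\in\{0,\pm1\}^A\setminus\{0\}$.

For $z\in\mathbb B_v$, put $z'=z-\tau v/A$. If $z'\in\mathbb B$, then $z'\in\mathbb B_{-v}$. Call $z$ *bad for $v$* if $z'\notin\mathbb B$ or if $z$ and $z'$ reach different leaves. Translation preserves volume. The total variation distance between the answer distributions under $\Pi_v$ and $\Pi_{-v}$ is therefore at most the bad volume divided by $\beta$.

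There are three ways to be bad.

1. The point $z'$ leaves $\mathbb B$. Then some coordinate of $z$ lies in a specified interval of length $\tau/A$. By (V1), this has volume at most $\tau^2$.
2. A test with $q$ not parallel to $v$ separates $z$ from $z'$. Then $|q^Tz-p|\le\tau$. By (V1), this has volume at most $2^K\cdot2\tau^2$ over all nodes.
3. The questionnaire asks $v$ on the path of $z$.

Summed over $v$, the first two cases contribute at most $2^{A+K+2}\tau^2=\tau$.

For the third, a subspace of dimension at most $d$ contains at most $2^d$ sign vectors, since its points are determined by at most $d$ coordinates. Apply Lemma 2 with $\mathcal Q=\{\pm1\}^A$, $I_v=[0,\tau]$, $d=\lceil\sqrt{K+2A}\rceil$ and $\nu=2^d$. The contribution is at most $8AK2^{2\sqrt{K+2A}}\tau$.

The total variation distance, averaged over $v$, is therefore at most
$$\eta=10A^2K\,2^{\,2\sqrt{K+2A}-A}.$$

Given the seed, all $N$ questionnaires are fixed and the respondents are independent. The average distance between the full transcripts is thus at most $N\eta$. For the recommended product $\hat s$,
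$$\mathbb E_vS_v(\hat s)+\mathbb E_{-v}S_{-v}(\hat s)=1+\mathbb E_vS_v(\hat s)-\mathbb E_{-v}S_v(\hat s).$$
Hence the expected share, averaged over $v$, is at most $(1+N\eta)/2$. Some $v$ has regret at least $(1-N\eta)/2$. ∎

### EC.7. Proof of Lemma 3

For a lattice $\Lambda$ of rank $j\ge1$, write $\det\Lambda$ for its covolume in its span and put $\operatorname{nd}(\Lambda)=(\det\Lambda)^{1/j}$. We use the following result.

**Reverse Minkowski theorem** (Regev and Stephens-Davidowitz 2024). *If a lattice $\Lambda\subset\mathbb R^n$ satisfies $\det\Lambda'\ge1$ for all sublattices $\Lambda'$, and $\kappa\ge10(\log n+2)$, then*
$$\sum_{y\in\Lambda}e^{-\pi\kappa^2\|y\|^2}\le\frac32.$$

We also use two classical facts (see Cassels 1959).

- A lattice of rank $j$ has a basis with $\prod_i\|b_i\|\le j^{3j/2}\det\Lambda$. Indeed, it has a basis with $\|b_i\|\le j\lambda_i$, where the $\lambda_i$ are the successive minima, and Minkowski's second theorem gives $\prod_i\lambda_i\le j^{j/2}\det\Lambda$.
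- If $\Gamma$ is a primitive sublattice of rank $i$ in the dual lattice $\Lambda^*$, then $\Lambda\cap\Gamma^\perp$ has rank $j-i$ and determinant $\det\Gamma\cdot\det\Lambda$. The zero lattice has determinant 1.

Set
$$\kappa=10(\log A+2),\qquad D^2=\frac A{100\kappa^2},\qquad d=\Big\lfloor\frac A{100\log A}\Big\rfloor.$$
Call a nonzero lattice $\Lambda\subset\mathbb Z^A$ *dense* if its rank is at most $d$ and $\operatorname{nd}(\Lambda)\le D$. Call it *stable* if no nonzero sublattice has a smaller value of $\operatorname{nd}$. Every dense lattice contains a stable dense one, namely a sublattice minimizing $\operatorname{nd}$. The minimum is attained because squared determinants are positive integers.

*Step 1: there are at most $2^{0.71Aj}$ stable dense lattices of rank $j\le d$.*

Give each such lattice a basis matrix $B\in\mathbb Z^{A\times j}$ whose columns satisfy $\prod_i\|b_i\|\le j^{3j/2}D^j\le A^{2j}$. We first count the Gram matrices $G=B^TB$. Every $\|b_i\|$ is at least 1, so there are at most $A^{4j^2}$ choices for the diagonal. Given the diagonal, the other entries have at most $\prod_{i<h}3\|b_i\|\|b_h\|\le A^{3j^2}$ choices. So at most $A^{7j^2}\le2^{0.07Aj}$ Gram matrices occur.

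Fix one of them, arising from a stable dense lattice $\Lambda$, and put $D_0=\operatorname{nd}(\Lambda)\le D$. By stability, every primitive sublattice $\Gamma\subseteq\Lambda^*$ of rank $i$ satisfies
$$\det\Gamma=\frac{\det(\Lambda\cap\Gamma^\perp)}{\det\Lambda}\ge\frac{D_0^{\,j-i}}{D_0^{\,j}}\ge D^{-i}.$$
A nonprimitive sublattice has a larger determinant than its primitive closure. Hence the reverse Minkowski theorem applies to $D\Lambda^*$. Since $\Lambda^*$ has Gram matrix $G^{-1}$,
$$\sum_{r\in\mathbb Z^j}\exp\big(-\pi\kappa^2D^2\,r^TG^{-1}r\big)\le\frac32.$$

The rows $r_1,\dots,r_A$ of any integer matrix $B$ with $B^TB=G$ satisfy $\sum_ar_a^TG^{-1}r_a=\operatorname{tr}(BG^{-1}B^T)=j$. The number of these matrices is therefore at most
$$\sum_{r_1,\dots,r_A\in\mathbb Z^j}\exp\Big(\pi\kappa^2D^2\Big[j-\sum_ar_a^TG^{-1}r_a\Big]\Big)\le e^{\pi Aj/100}\Big(\frac32\Big)^A\le2^{0.64Aj}.$$
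Multiplying the two counts completes Step 1.

*Step 2: choosing $w$.* Draw the entries of $w$ independently and uniformly from $\{1,\dots,2^{\lceil3A/4\rceil}\}$. Orthogonality to a fixed lattice of rank $j$ determines $j$ entries from the others, so it has probability at most $2^{-3Aj/4}$. For large $A$, we have $\sum_{j\ge1}2^{-0.04Aj}<1$. Some $w$ is therefore orthogonal to no stable dense lattice, and hence to no dense lattice.

*Step 3: counting short vectors.* Let $\dim V\le d$ and $\Lambda=V\cap w^\perp\cap\mathbb Z^A$. Every nonzero sublattice of $\Lambda$ has $\operatorname{nd}>D$. Applying the reverse Minkowski theorem to $\Lambda/D$ gives
$$\sum_{q\in\Lambda}e^{-\pi\kappa^2\|q\|^2/D^2}\le\frac32.$$
Each $q\in\Lambda\cap\{0,\pm1\}^A$ has $\|q\|^2\le A$ and contributes at least $e^{-100\pi\kappa^4}$. There are thus at most $\frac32e^{100\pi\kappa^4}\le2^{C_0\log^4A}$ of them. ∎

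### EC.8. Proof of Proposition 5

*Step 1: the populations.* Take $w$ from Lemma 3 and put $d=\lfloor A/(100\log A)\rfloor$. Let $b$ be the most frequent value of $w^Ts$ on $\{\pm1\}^A$, and let $\mathcal Y=\{s\in\{\pm1\}^A:w^Ts=b\}$. There are at most $5A2^{3A/4}$ possible values, so $|\mathcal Y|\ge2^{A/4}/(5A)$. Define
$$\mathcal Q=\mathcal Y\cup\big\{q\in\{0,\pm1\}^A\setminus\{0\}:w^Tq=0\big\}.$$
If a subspace $V$ contains $s_0\in\mathcal Y$, then $s\mapsto(s-s_0)/2$ injects $\mathcal Y\cap V$ into $\{0,\pm1\}^A\cap V\cap w^\perp$. So every subspace of dimension at most $d$ contains at most $\nu=2^{1+C_0\log^4A}$ members of $\mathcal Q$.

Put
$$\Delta=\Big\lfloor\frac A{5(R+1)}\Big\rfloor\ge\frac A{20R},\qquad\rho_r=2^{-r\Delta},\qquad\tau=\rho_{R+1}.$$
Then $2^{-A/5}\le\tau\le2^{-A/20}$. For $z\in\mathbb B$, let $\Pi_z$ have two equally likely segments $\sigma=\pm1$ with utilities
$$\sigma\phi_z(s)+\tau,\qquad\text{where}\quad\phi_z(s)=A(w^Ts-b)+z^Ts.$$
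A product has share 1 if $|\phi_z(s)|\le\tau$, and share $1/2$ otherwise. Call it a *winner* in the first case. Since $|z^Ts|\le A/2$, the winners are exactly the $s\in\mathcal Y$ with $|z^Ts|\le\tau$.

From now on, $z$ is uniform on $\mathbb B$.

*Step 2: a winner exists with probability at least $1/(4A^2)$.* Choose $n=\lceil1/(4A\tau)\rceil$ members of $\mathcal Y$, no two of them opposite. For large $A$ this is possible, and $nA\tau\le1/2$. By (V3), each is a winner with probability at least $2\tau/A$. By (V1), any two are both winners with probability at most $4\tau^2$. By Bonferroni's inequality, a winner exists with probability at least
$$\frac{2n\tau}A-2n^2\tau^2=\frac{2n\tau}A(1-nA\tau)\ge\frac1{4A^2}.$$

*Step 3: informative questions.* Condition on the seed and on the segment of every respondent. These are independent of $z$.

A comparison of $s$ and $s'$ tests $\sigma(Aw^Tq+z^Tq)\ge0$, where $q=(s-s')/2$. Its answer does not depend on $z$ unless $q\ne0$ and $w^Tq=0$. A comparison of $s$ with the outside option does not depend on $z$ unless $s\in\mathcal Y$, in which case it tests $\sigma z^Ts\ge-\tau$.

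Delete the questions just identified as independent of $z$. Every remaining question compares $q^Tz$, for some $q\in\mathcal Q$, with a number in $[-\tau,\tau]$. Treat the final recommendation as a wave $R+1$ with a single question, which compares the recommended product with the outside option for segment $+1$.

*Step 4: progress in one wave.* For $r\ge0$, partition $\mathbb B$ into grid cubes of side $\rho_r$. These partitions are nested. Let $z_r$ be the center of the level-$r$ cube containing $z$. A *close call* in wave $r$ is a question asked in that wave with $|q^Tz|\le2A\rho_r$. In particular, recommending a winner is a close call in wave $R+1$.

Suppose a question of wave $r$ is not a close call, and let $z'$ lie in the same level-$r$ cube as $z$. Then $|q^T(z-z')|\le A\rho_r$. Hence $q^Tz'$ has the sign of $q^Tz$, and both have absolute value above $A\rho_r\ge\tau$. The question has the same answer at $z$ and $z'$.

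Now suppose that waves $1,\dots,r-1$ have no close call. The point $z_{r-1}$ shares a cube with $z$ at every level up to $r-1$. By induction over the questions, the survey has the same transcript at $z_{r-1}$ as at $z$ through wave $r-1$. The questionnaires of wave $r$ are therefore those that would be assigned at $z_{r-1}$.

Thus, if the first close call occurs in wave $r$, one of the questionnaires assigned at $z_{r-1}$ makes a close call when run on $z$. To bound the probability of this larger event, condition only on the level-$(r-1)$ cube. These questionnaires are then fixed, and $z$ is uniform on the cube.

Rescale the cube to have side 1. A close call now requires $q^Tz$ to lie in a fixed interval of length $4A2^{-\Delta}$. By Lemma 2, each questionnaire makes a close call with probability at most
$$16A^2K\nu\,2^{(K+2A)/d-\Delta}.$$

*Step 5: conclusion.* Sum over the $N+1\le2N$ questionnaires and use Step 2. Given that a winner exists, the survey recommends one with probability at most
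$$N\cdot\big(128A^4K\nu\,2^{2A/d}\big)\cdot2^{K/d}\cdot2^{-\Delta}.$$

For large $A$, we have $d\ge A/(200\log A)$. Taking $c=1/16000$ gives $K/d\le A/(80R)$. The factor in parentheses is at most $2^{C_1\log^4A}$ for an absolute constant $C_1$, and taking $C=80C_1$ makes it at most $2^{A/(80R)}$. Since $\Delta\ge A/(20R)$, the probability is at most $N2^{-A/(40R)}$.

Some fixed $z$ for which a winner exists satisfies the same bound. Every other recommendation loses $1/2$ under $\Pi_z$. ∎

### EC.9. Proof of Proposition 6

Let utilities be $z^Ts$. For $v\in\{\pm1\}^A$, let $\Pi_v$ give $z$ the density $1+\sin(2\pi v^Tz)$ on $\mathbb B$, and let $\Pi_0$ be uniform. The share of $s$ under $\Pi_v$ is $\frac12+D_v(s)$, where
$$D_v(s)=\int_{\mathbb B}\mathbf 1\{s^Tz\ge0\}\sin(2\pi v^Tz)\,dz.$$
We have $D_{-v}(s)=D_v(-s)=-D_v(s)$. By symmetry, $g=\max_sD_v(s)$ does not depend on $v$, and $|D_v|\le g$.

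Let $f$ be the density of $v^Tz$ under $\Pi_0$. Two integrations by parts give
$$g\ge D_v(v)=\int_0^\infty f(y)\sin(2\pi y)\,dy\ge\frac{f(0)}{2\pi}-\frac{\|f''\|_1}{4\pi^2}.$$
Split the coordinates into two nearly equal groups to write $f=f_1*f_2$, with symmetric unimodal factors. Then $\|f''\|_1\le\|f_1'\|_1\|f_2'\|_1=4f_1(0)f_2(0)$. By the local central limit theorem, $f(0)$, $f_1(0)$ and $f_2(0)$ are all of order $A^{-1/2}$. So $g\ge cA^{-1/2}$ for large $A$.

A questionnaire partitions $\mathbb B$ into at most $2^K$ measurable sets $E$. The functions $e^{2\pi iv^Tz}$ are orthonormal on $\mathbb B$. The Bessel and Cauchy–Schwarz inequalities give
$$2^{-A}\sum_v\sum_E\Big|\int_E\sin(2\pi v^Tz)\,dz\Big|\le\sum_E\sqrt{2^{-A}\mathrm{vol}(E)}\le2^{(K-A)/2}.$$

Couple the surveys under $\Pi_v$ and $\Pi_0$ one respondent at a time. The total variation distance between the transcripts is at most the sum of the expected one-respondent distances, with histories drawn under $\Pi_0$. Its average over $v$ is therefore at most $\frac N22^{(K-A)/2}$.

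Under $\Pi_0$, the average over $v$ of $\mathbb ED_v(\hat s)$ is zero. The average of $\mathbb E_vD_v(\hat s)$ is consequently at most $gN2^{(K-A)/2}$. Some $v$ has regret at least $g\big(1-N2^{(K-A)/2}\big)$. Since regret is nonnegative, the claim follows. ∎

### EC.10. Proof of Theorem 1

*Upper bound.* Apply Proposition 3 with $\epsilon=1/A$ and $\min(R,A)$ waves. Since $H\le L=O(A)$ and $M\le A$, it uses $O(A^4)\le N$ respondents and $O(A\log A\,[A/R+\log A])$ questions each.

*Reduction to one product.* Let $A'=A-\lceil\log M\rceil$. Split the levels of every attribute into two nonempty classes. Each product then determines a *tag* $\theta\in\{\pm1\}^{\lceil\log M\rceil}$ and a vector $s\in\{\pm1\}^{A'}$. Fix $M$ distinct tags.

Consider any of the hard families above in dimension $A'$. Its utility functions $\psi$ satisfy $|\psi|\le W$ for a known $W>0$. Give each respondent an independent uniform tag $\theta^*$ among the $M$ fixed tags, and the utility
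$$\psi(s)-3W\operatorname{dist}(\theta,\theta^*),$$
where $\operatorname{dist}$ is the Hamming distance. This utility is additive over attributes. Given $\theta^*$, every question either has a known answer or is one question of the same kind about $\psi$. A survey of the new population can therefore be simulated on the original one with the same $(N,K,R)$.

Offering the best original product under each of the $M$ tags achieves the original optimal share. Conversely, a respondent accepts only products carrying his or her own tag. A line $((\theta_m,s_m))_{m\le M}$ thus has share at most $\frac1M\sum_mS(s_m)$, where $S$ is the original share. Recommending a uniformly chosen $s_m$ consequently has no greater regret than the line. Hence Propositions 4–6 apply with $A'$ in place of $A$.

*Lower bound.* We have $A'=(1-o(1))A$ and $\log N\le\log^2A$. If $K\le A/2$, Proposition 6 gives regret at least of order $A^{-1/2}$, which exceeds $1/A$. Thus $K^*>A/2$ for every $R$.

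Let $C$ be the constant of Proposition 5. If $R\le A'/(C\log^4A')$, then $N2^{-A'/(40R)}=o(1)$, and that proposition gives $K^*=\Omega(A^2/(R\log A))$. Otherwise $A^2/R=O(A\log^4A)$, and the bound $K^*>A/2$ suffices. In both cases,
$$K^*=\Omega\Big(\frac{A+A^2/R}{\log^4A}\Big).$$
∎
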